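# Pattern selection in a ring of pulse-coupled oscillators is singular at every rational coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a unidirectional ring of $n$ pulse-coupled oscillators with a linear inhibitory phase response of strength $0<a<1$ and uniformly random initial phases. Finite rings lose patterns at rational values of $a$, and we ask whether these losses leave a trace as $n\to\infty$. We first show that the final pattern is determined by the first firing of each oscillator. This gives the exact basin volumes, their exponential rate (the basin entropy), and a closed formula for the selected wave number. We then prove that at every rational coupling $a=p/q$, in lowest terms, the entropy of each admissible wave number other than the selected one has a transition of order exactly $p+q+1$: its left and right Taylor expansions first differ at that order. At fixed wave number the entropy is therefore analytic on no interval of couplings, although it has a Taylor expansion of every order at each transcendental coupling.

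## I. Introduction

Populations of oscillators that communicate by brief pulses are standard models of cardiac and neural tissue. Excitatory pulses tend to synchronize them, whereas inhibitory pulses often allow many phase-locked patterns to coexist. Stability alone does not tell which of these patterns will be seen, and one needs the volumes of their basins of attraction. For the Kuramoto ring these volumes were conjectured to be Gaussian in the winding number [3]. The Gaussian law has been traced to an early freezing of the winding number [4], and proved for a class of couplings that conserve it, in which case the volumes do not depend on the coupling [5]. In a different pulse-coupled model, the synchronization basin depends on the divisors of the number of oscillators [6].

For the unidirectional ring with linear inhibition, Díaz-Guilera, Pérez and Arenas found the patterns and their linear stability, and observed that overtakings between oscillators are transient [2]. Guardiola and Díaz-Guilera counted the firing sequences that lead to each pattern and derived from this count a mean-field estimate of the basin volumes at weak coupling [1]. Both works point out that pattern $m$ of a ring of $n$ oscillators disappears when the coupling strength reaches $(n-m)/m$. The estimate of [1] leaves these disappearances out.

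As $n$ grows, the thresholds $(n-m)/m$ become dense. Does the infinite ring still notice them? One might expect that it does not, since the pattern that disappears is always the extreme one, and its basin has already shrunk to nothing. We show that every threshold survives. If the smallest ring that loses a pattern at a given coupling has $\ell$ oscillators, then the basin entropy of the infinite ring has a transition of order $\ell+1$ there, at every admissible wave number except the selected one. On the way we compute the basin volumes exactly for all $0<a<1$.

The closest results that we know belong to equilibrium statistical mechanics. Saryal *et al.* found infinitely many singularities in the free energy of a chain of rods [7]. Mizani *et al.* found a one-dimensional crystal with one transition of each order $k\ge2$, occurring when a longer chain of contacts becomes possible [8]. Our mechanism is related to theirs, but their transitions are isolated. Here the relevant chains can wind around the circle of phases, which makes the transitions dense. Unlike those of the devil's staircase [9], they are not a ground-state effect.

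Section II fixes the notation. Section III solves the dynamics of a finite ring, and Sec. IV takes the limit of a large ring. The singularities are derived in Sec. V, and Sec. VI contains our conclusions.

## II. The model

The ring has $n=N+1\ge3$ oscillators, labelled modulo $n$, whose phases grow at unit speed. When $\phi_i$ reaches 1, oscillator $i$ fires:

$$\phi_i\to0,\qquad \phi_{i+1}\to\mu\phi_{i+1},\qquad \mu=1-a,\quad 0<a<1. \tag{1}$$

In the notation of [1], $a=-\varepsilon$. As in the simulations of that paper, oscillator 0 fires at time 0, and $\phi_1,\dots,\phi_N$ start independent and uniform on $(0,1)$. We write $u_i=1-\phi_i$ for the initial data, so that $u_0=u_n=0$.

Pattern $m$ is the periodic state in which every oscillator receives one pulse per cycle, at the phase

$$x_m=\frac{m}{n-am}. \tag{2}$$

Its period is $1+ax_m$, and each oscillator fires a time $1-\mu x_m$ after its left neighbor. The pattern exists when $0<x_m<1$, that is, when $m\ge1$ and $a<(n-m)/m$. We call $m/n$ its wave number, and $P^n_m(a)$ the probability of converging to it.

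We say that a function has a *transition of order $k$* at $a_0$ if on each side of $a_0$ it equals a polynomial of degree at most $k$ in $a-a_0$, up to $o(|a-a_0|^k)$, and the two polynomials differ exactly in their coefficient of order $k$. Throughout, $y_+=\max(y,0)$.

## III. Pattern properties

Set $\tau_0=0$ and, for $0\le i<N$,

$$\tau_{i+1}=\begin{cases}u_{i+1},&u_{i+1}<\tau_i,\\ \mu u_{i+1}+a(1+\tau_i),&u_{i+1}>\tau_i.\end{cases} \tag{3}$$

For $0\le i\le N$ let

$$w_i=\begin{cases}1,&\tau_i<u_{i+1},\\ 0,&u_{i+1}<\tau_i<u_{i+1}+1,\\ -1,&u_{i+1}+1<\tau_i.\end{cases} \tag{4}$$

We discard the null set of initial data for which one of these comparisons is an equality.

**Result 1.** *Oscillator $i$ first fires at time $\tau_i<1+a$. The orbit converges exponentially fast to the pattern $m=w_0+\dots+w_N$.*

*Proof.* We argue up to the first instant at which two neighbors reach threshold together, and will see that there is no such instant.

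Pulses only delay, so the firings of any oscillator are at least one time unit apart. An oscillator that receives a pulse at phase $x\in(0,1)$ fires a time $1-\mu x\in(a,1)$ later, before another pulse can arrive. Each cycle thus contains at most one pulse, and lasts either 1 or $1+ax<1+a$.

Oscillator $i+1$ is undisturbed until the first firing of $i$. This gives (3) by induction, and shows that $i+1$ fires exactly $d_i=1-w_i$ times before $\tau_i$. It is not at threshold at $\tau_i$.

Now suppose that $i$ fires at time $t$ and finds $i+1$ at a phase in $(0,1)$. Then $i+1$ fires in $(t+a,t+1)$ and cannot fire again until after $t+1+a$. The next firing of $i$ lies in $[t+1,t+1+a)$. Hence $i$ and $i+1$ fire in strict alternation from $\tau_i$ on.

Let $y_i\in(0,1)$ be the phase at which $i+1$ received the latest pulse of $i$. Take consecutive firings $t<t'$ of $i$ with $t>2$. By alternation, $t'-t=1+ay_{i-1}$, and $i+1$ fires at $t+1-\mu y_i$. At time $t'$ we therefore have the update

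$$y_i\ \leftarrow\ \mu y_i+ay_{i-1}. \tag{5}$$

This is asynchronous averaging, and the usual argument applies. Let $M$ and $M-D$ be the largest and smallest $y_i$ at a time $T\ge4$. The nonnegative deficits $M-y_i$ also obey (5). During $(T,T+2n]$ each is updated at most $2n$ times, and at least once in every interval of length 2. Following the largest deficit around the ring, we find that all deficits are at least $(a\mu^{2n})^nD$ at time $T+2n$. The minimum never decreases, so the $y_i$ converge exponentially to a common value $x\in(0,1)$.

Finally, firing number $k$ of $i$ is followed by firing number $k+d_i$ of $i+1$, after a lag that tends to $1-\mu x$. Going once around the ring gives $n(1-\mu x)=(n-m)(1+ax)$. Hence $x=x_m$. ∎

By (3), the $\tau_i$ form a Markov chain along the ring. Define its transfer operator on functions on $[0,1+a]$ by $(Lf)(\tau_i)=\int_0^1z^{w_i}f(\tau_{i+1})\,du_{i+1}$. With $I(\tau)=\int_0^\tau f$, this reads

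$$(Lf)(\tau)=\begin{cases}I(\tau)+\dfrac z\mu\big[I(1+a\tau)-I(\tau+a)\big],&0\le\tau\le1,\\[2mm] I(1)+(z^{-1}-1)\,I(\tau-1),&1\le\tau\le1+a.\end{cases} \tag{6}$$

Result 1 then gives all the basin volumes:

$$Z_n(z)\equiv\sum_mP^n_m(a)\,z^m=(L^N\psi)(0), \tag{7}$$

where $\psi=1$ on $[0,1]$ and $\psi=z^{-1}$ on $(1,1+a]$.

As $a\to0$, $m-1$ becomes the number of ascents of $u_1,\dots,u_N$. So $N!\,P^n_m$ tends to an Eulerian number, which is the pattern degeneracy of [1].

As an example at finite coupling, take $m=N$. This requires $\tau_{i+1}>\tau_i+a$ for all $i<N$ and $\tau_N<1$. The joint density of the $\tau_i$ is $\mu^{-N}$ on that region, so

$$P^n_N(a)=\frac{(1-Na)_+^N}{N!\,\mu^N}. \tag{8}$$

Table I compares this with earlier work.

**Table I.** Probability, in percent, of pattern $m=n-1$ at $a=0.1$.

| $n$ | Eq. (8) | Simulation [2] | Estimate [1] |
|---|---|---|---|
| 3 | 39.5 | 38.6 | 47.4 |
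| 4 | 7.8 | 7.5 | 15.0 |
| 5 | 0.8 | 0.8 | 3.5 |

## IV. Pattern selection

We use the Krein–Rutman theorem [10] in the following form. Suppose that a compact positive operator on the continuous functions on a compact interval has a power that makes every nonzero nonnegative function strictly positive. Then its spectral radius is an algebraically simple eigenvalue, with strictly positive right and left eigenvectors, and the rest of its spectrum has smaller modulus.

The operator $L$ maps $L^1$ boundedly into the absolutely continuous functions. It is compact both on $L^1$ and on the continuous functions, with the same nonzero spectrum.

Let $z>0$, and let $f\ge0$ be continuous. If $f$ is positive somewhere in $(0,1)$, then (6) gives in turn $Lf>0$ on $[1,1+a]$, $L^2f>0$ on $(0,1)$, and $L^3f>0$ everywhere. If $f$ is positive somewhere in $(1,1+a)$, then $Lf$ is positive somewhere in $(0,1)$. So the theorem applies with the fourth power.

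Let $\lambda(z,a)$ be the leading eigenvalue, and $F,G$ the right and left eigenfunctions, with $\int GF=1$. They extend analytically to complex $z$ near the positive axis [11]. The kernel is bounded, so $G$ is bounded, and it satisfies

$$\lambda G(\sigma)=\begin{cases}\displaystyle\int_\sigma^{1+a}G+\frac z\mu\int_0^{(\sigma-a)_+}G+(z^{-1}-1)\int_{1+\min(\sigma,a)}^{1+a}G,&\sigma<1,\\[3mm] \displaystyle\frac z\mu\int_{(\sigma-1)/a}^{\sigma-a}G,&\sigma>1.\end{cases} \tag{9}$$

In particular, $G$ is continuous at 0, $G(0)>0$ for $z>0$, and $G(\sigma)\to0$ as $\sigma\to1+a$. We put $\Lambda(h,a)=\log\lambda(e^h,a)$, and primes on $\Lambda$ denote derivatives in $h$.

**Result 2.** *We have $\Lambda''>0$ for real $h$. If $n\to\infty$ and $m/n\to r$ with $0<r<1/(1+a)$, then*

$$\frac1n\log P^n_m(a)\ \to\ s(r,a)\equiv\min_{h\in\mathbb R}\,[\Lambda(h,a)-hr]. \tag{10}$$

*This basin entropy is negative except at the selected wave number $r=\Lambda'(0,a)$, which equals*

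$$\rho(a)=\frac12-\frac a2\sum_{0\le k<1/a}\frac1{k!\,\mu^k}\int_{ka}^1(1-\sigma^2)(\sigma-ka)^ke^{-(\sigma-ka)}\,d\sigma. \tag{11}$$

*Moreover, $m$ is asymptotically Gaussian, with mean $n\rho(a)$ and variance $n\Lambda''(0,a)$.*

*Proof.* We follow the standard spectral method for Markov chains [12].

For $z=e^h$, the weights $z^wF(\tau')/[\lambda F(\tau)]\,du$ define a Markov chain with stationary density $GF$. Let $\varphi=\partial_h\log F$ and $Y=w+\varphi(\tau')-\varphi(\tau)-\Lambda'$. Differentiate the normalization of the weights once and twice, and average in the stationary state. This gives $\langle Y\rangle=0$ and $\Lambda''=\langle Y^2\rangle$. For $1<\tau<1+a$ we have $\tau'=u$, and $Y$ has a unit jump at $u=\tau-1$. Hence $\Lambda''>0$.

Next let $z=e^{h+i\theta}$, and suppose that $Lf=\zeta f$ with $f\neq0$ and $|\zeta|\ge\lambda(e^h,a)$. Take absolute values and pair with the left eigenfunction at $e^h$. This forces equality in the triangle inequality at every $\tau$, and $|f|>0$. At $\tau=1$, equality says that $f$ has constant argument on $(0,1)$. At $\tau\in(1,1+a)$ it then gives $e^{i\theta}=1$. So the spectral radius is strictly smaller on the rest of the circle $|z|=e^h$.

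Near the positive axis, $Z_n(z)=\lambda^N[F(0)\int G\psi+o(1)]$. The saddle-point evaluation of Cauchy's formula for (7) therefore gives

$$P^n_m=\frac{F(0)\int G\psi}{\lambda\sqrt{2\pi n\Lambda''}}\ e^{n\Lambda-hm}\,[1+o(1)],\qquad \Lambda'(h,a)=\frac mn, \tag{12}$$

uniformly for bounded $h$. At $h=0$ we have $\lambda=1$ and $F=1$, and (12) gives the Gaussian law.

To find the range of $\Lambda'$, let $\xi_i$ be the fractional part of $\tau_i-u_{i+1}$ for $i<N$. These variables are independent and uniform. (At $a=0$ this is Stanley's change of variables for the Eulerian numbers [13].) Checking the three cases of (4), we find that $w_i=1$ exactly when $\xi_i>\tau_i$, that $w_i=-1$ implies $\xi_i<a$, and that

$$w_i=\tau_{i+1}-\tau_i+\xi_i-a\xi_i\mathbf 1_{\{\xi_i>\tau_i\}}. \tag{13}$$

If all $\xi_i<\eta$, then $m\le\eta n+2$. If all $\xi_i>1-\eta>a$, then $m\ge(1-\eta)N/(1+a)-1$. Both events have probability $\eta^N$. So $\Lambda\ge\log\eta+h\eta$ for $h<0$, and $\Lambda\ge\log\eta+h(1-\eta)/(1+a)$ for $h>0$. The minimum in (10) is thus attained for every stated $r$, and (10) follows from (12).

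Finally, take $z=1$ and average (13) in the stationary state:

$$\Lambda'(0,a)=\frac12-\frac a2\int_0^1(1-\sigma^2)\,G(\sigma)\,d\sigma. \tag{14}$$

On $(0,1)$, Eq. (9) becomes $G'(\sigma)=-G(\sigma)+\mu^{-1}G(\sigma-a)$, with $G(0)=1$ and $G=0$ at negative arguments. Its solution is the Erlang-type sum

$$G(\sigma)=\sum_{0\le k\le\sigma/a}\frac{(\sigma-ka)^k}{k!\,\mu^k}\,e^{-(\sigma-ka)},$$

which gives (11). ∎

At $z=1$, Eq. (9) also gives $1-a/\mu\le G\le1/\mu$ on $(0,1)$. Hence

$$\rho(a)=\tfrac12-\tfrac13a+O(a^2).$$

The estimate of [1] has the correct limit as $a\to0$, but gives the slope $-1/12$. At the other end, $\rho(a)\to1-2/e$ as $a\to1$.

On each interval $1/(k+1)\le a<1/k$, $\rho$ is the restriction of a function analytic for $a<1$. That function equals $1/2$ at $a=0$, whereas $\rho<1/2$, so it is not constant. Consequently *every level set of $\rho$ is discrete in $(0,1)$.*

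## V. Rational couplings

Fix $a_0=p/q\in(0,1)$ in lowest terms, and put

$$\ell=p+q,\qquad \delta=a-a_0.$$

The smallest ring that loses a pattern at $a_0$ has $\ell$ oscillators, and the pattern it loses is $m=q$.

**Result 3.** *There are analytic functions $\Lambda_k(h)$ such that, uniformly in a complex neighborhood of any given real $h$,*

$$\Lambda(h,a)=\sum_{k=0}^{\ell+1}\Lambda_k(h)\,\delta^k-\kappa(h)\,\frac{(p-qa)_+^{\ell+1}}{(\ell+1)!}+o(|\delta|^{\ell+1}), \tag{15}$$

*where, with $z=e^h$ and all quantities evaluated at $a_0$,*

$$\kappa(h)=a_0\,F(0)\,G(0)\,\lambda^{-\ell}\Big(\frac z\mu\Big)^q\Big(1-\frac1z\Big)^p. \tag{16}$$

*This has the following consequences.*

*(i) If $0<r<1/(1+a_0)$ and $r\ne\rho(a_0)$, then $s(r,\cdot)$ has a transition of order $p+q+1$ at $a_0$. Its singular term is that of (15), evaluated at the minimizing $h$ in (10).*

*(ii) For every $r\in(0,1)$, $s(r,\cdot)$ is analytic on no subinterval of its domain $0<a<\min(1,1/r-1)$.*

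*(iii) The limiting $p$-th cumulant of $m$ per oscillator has a transition of order $p+q+1$ at $a_0$. Lower cumulants have none up to that order.*

*By contrast, at a transcendental coupling in its domain, $s(r,\cdot)$ has a two-sided Taylor expansion of every order.*

The eigenfunction $F$ has a kink at $\tau=1$. As in a delay equation, the kink generates successively weaker singularities at other points, and these move with $a$. At $a_0$ one of them crosses the end of the interval. We first locate these points, then hold them fixed by a change of variable, and finally compute the effect of the crossing.

*Location of the singular points.* The limits of integration in (6) involve the maps

$$A(\tau)=\tau+a,\quad B(\tau)=1+a\tau\quad\text{on }[0,1],\qquad C(\tau)=\tau-1\quad\text{on }[1,1+a].$$

A *step* applies one of these maps at an interior point of its domain. A *path* is a finite sequence of steps that ends at 1. No step starts from 1. For example, at $a_0=2/3$ there is the path

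$$\tfrac23\xrightarrow{A}\tfrac43\xrightarrow{C}\tfrac13\xrightarrow{A}1.$$

**Lemma 1.** *At $a=a_0$, any point is the start of at most one path of length less than $\ell$. The point $a_0$ is the start of a path of length $\ell-2$, made of $q-1$ steps $A$ and $p-1$ steps $C$.*

*Proof.* Let $R=\mathbb Z[1/p]$. The inverse maps preserve $q^{-1}R$, and $B^{-1}$ sends $q^{-1}R$ into $R$. So a path can take a step $B$ only from a point of $R$.

Two different paths from one point must separate at some $\tau\in(0,1)$, one by $B$ and the other by $A$. Thus $\tau\in R$. Follow the second path until it ends or is about to take a step $B$. It is then at a point $\tau'\in R\cap(0,1]$, with $\tau'=\tau+kp/q-j$ after $k\ge1$ steps $A$ and $j$ steps $C$. Since $kp/q\in R$, $q$ divides $k$. Then $\tau'-\tau$ is an integer of modulus less than 1, so $j=kp/q\ge p$. That path has length at least $\ell$.

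For the second claim, measure $\tau$ in units of $1/q$. The steps $A$ and $C$ together act as addition of $p$ modulo $\ell$. The orbit $p,2p,\dots$ first reaches $q\equiv(\ell-1)p$ after $\ell-2$ steps, without meeting 0. If $k$ of these steps are $A$ and $j$ are $C$, then $(k+1)p=(j+1)q$ and $k+j=\ell-2$. Hence $k=q-1$ and $j=p-1$. ∎

Define the *order* $o(b)$ of a point $b$ as one plus the length of its shortest path, with $o(1)=1$. Let $S$ be the finite set of points of $(0,1+a_0)$ of order at most $\ell$.

Reversing the path of $b\in S$ with $a$ left variable defines a Laurent polynomial $b(a)$ with integer coefficients. For the point $b=a_0$, which has order $\ell-1$, it is $b(a)=p-(q-1)a$. Lemma 1 gives the following property.

**(P)** If a step $g$ takes $b'$ to a point $b$ with $o(b)<\ell$, then $b'\in S$, $o(b')\le o(b)+1$, and $g(b'(a))=b(a)$ for all $a$.

*Holding the singular points fixed.* Let $X=[0,1+a_0]$. Choose a smooth family of diffeomorphisms $H_\delta:X\to[0,1+a]$ with $H_0$ the identity, such that $H_\delta$ is the identity near 0, the translation by $b(a)-b$ near each $b\in S$, and the translation by $\delta$ near $1+a_0$. Disjoint bump functions produce such a family for small $\delta$.

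Let $\mathcal L_\delta$ be the operator $L$ at coupling $a$, conjugated by $H_\delta$ so that it acts on functions on $X$. It has the form (6), with $I$ and each map $g$ replaced by

$$U_\delta(y)=\int_0^yfH_\delta',\qquad g_\delta=H_\delta^{-1}\circ g\circ H_\delta.$$

The maps $g_\delta$ move by $O(\delta)$ and have derivatives bounded away from zero. By Fubini's theorem, $\mathcal L_\delta\to\mathcal L_0$ in the operator norm of $L^1(X)$.

By (P), $g_\delta(b')=b$ for all $\delta$ whenever $g$ takes $b'$ to a point $b$ of order less than $\ell$. The endpoint values $B_\delta(0)=1$, $A_\delta(1)=B_\delta(1)=1+a_0$ and $C_\delta(1)=0$ are also fixed. The two remaining endpoint values move across the point $a_0$:

$$A_\delta(y)=y+a_0+q\delta\ \ \text{near }y=0,\qquad C_\delta(y)=y-1+q\delta\ \ \text{near }y=1+a_0. \tag{17}$$

For $0\le j\le\ell$, let $E_j$ be the Banach space of functions that lie in the Sobolev space $W^{j,1}$ on each component of $X\setminus S$, and whose derivatives of order less than $\min(j,o(b))$ have no jump at any $b\in S$. Thus $E_0=L^1$. Jumps are always taken as right limit minus left limit.

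**Lemma 2.** *There are operators $L_k$, with $L_0=\mathcal L_0$, that map $E_j$ boundedly into $E_{\min(j+1-k,\ell)}$ for $0\le k\le j+1$. For $f\in E_j$ with $j<\ell$,*

$$\mathcal L_\delta f=\sum_{k=0}^{j+1}\delta^kL_kf+o(|\delta|^{j+1})\quad\text{in }L^1. \tag{18}$$

*For $j=\ell$, Eq. (18) holds with two more terms on the right. With $J$ the jump of $f^{(\ell-1)}$ at $a_0$ and $\beta=(p-qa)_+$, they are*

$$\frac z\mu\,J\,\frac{(y-\beta)^\ell}{\ell!}\,\mathbf 1_{[0,\beta]}(y)\qquad\text{and}\qquad (z^{-1}-1)\,J\,\frac{(y-1-a_0+q\delta)_+^\ell}{\ell!}. \tag{19}$$

*The remainders are uniform for $f$ in compact subsets of $E_j$ and $z$ in compact subsets of $\mathbb C\setminus\{0\}$.*

*Proof.* The primitive $U_\delta$ is piecewise $W^{j+1,1}$ and depends smoothly on $\delta$. Its derivatives of order at most $\min(j,o(b))$ have no jump at $b$, and the same holds for its $\delta$-derivatives. In particular, it is $W^{j+1,1}$ across the points of order $\ell$.

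Define $L_kf$ as the $k$-th Taylor coefficient of $\mathcal L_\delta f(y)$ at $\delta=0$, for almost every $y$. The terms $U_\delta(y)$ and $U_\delta(1)$ have the required regularity. By the chain rule, $U_\delta(g_\delta(y))$ contributes terms

$$c(y)\,V^{(\nu)}(g(y)),\qquad 0\le\nu\le k.$$

Here $V$ is a $\delta$-derivative of $U_\delta$, and $c$ is a constant times a product of $\nu$ factors, each a $\delta$-derivative of $g_\delta(y)$ of positive order.

Such a term is locally $W^{j+1-\nu,1}$, except at points $b'$ whose image $b$ has order less than $\ell$. At these points $g_\delta(b')$ is constant in $\delta$, so $c$ vanishes to order $\nu$. By Leibniz's rule, the one-sided derivatives of the term of order $i<j+1-\nu$ at $b'$ then involve only derivatives of $V$ at $b$ of order at most $i$. They have no jump if, in addition, $i\le o(b)$. By (P), this covers all $i<o(b')$.

At $y=1$ only continuity is required, and only for $k\le j$. The terms with $\nu\ge1$ vanish there, because $g_\delta(1)$ is constant. The others match, because $\mathcal L_\delta f(1^\pm)=U_\delta(1)$. This proves the mapping property.

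For the expansion, cut the domain of each $g$ at the points of $S$. Away from the two endpoints in (17), $g_\delta$ maps each piece into a fixed interval on which $U_\delta$ is $W^{j+1,1}$. For $V\in W^{j+1,1}$, the map $\delta\mapsto V\circ g_\delta$ is $C^{j+1}$ with values in $L^1$, as one sees by approximating $V$ with smooth functions. Taylor's formula gives (18) on these pieces. If $j<\ell$, then $U_\delta$ is also $W^{j+1,1}$ across $a_0$, so the two endpoints need no separate treatment.

If $j=\ell$, the $\ell$-th derivative of $U_\delta$ has the jump $J$ at $a_0$, since $H'_\delta=1$ nearby. For the map $A$, write

$$U_\delta(y)=\widetilde U_\delta(y)-J\,\frac{(y-a_0)^\ell}{\ell!}\,\mathbf 1_{\{y<a_0\}}.$$

The function $\widetilde U_\delta$ is $W^{\ell+1,1}$ across $a_0$. It yields the same Taylor coefficients as $U_\delta$, because $A(y)>a_0$ for $y>0$. By (17), the subtracted part yields the first term of (19). For the map $C$, continue $U_\delta$ from the left instead, which yields the second term.

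All remainders are $O(|\delta|^{j+1}\|f\|_{E_j})$, with coefficients that are linear combinations of $1,z,z^{-1}$. This gives the uniformity. ∎

*Expansion of the eigenvalue.* Let $\lambda_0$, $F_0=F$ and $G$ refer to $a_0$, with $z$ near the positive axis. For $1\le j\le\ell+1$, solve successively

$$(\lambda_0-L_0)F_j=\sum_{k=1}^j(L_k-\lambda_k)F_{j-k},\qquad\int GF_j=0,$$

choosing $\lambda_j$ so that the right side is orthogonal to $G$. This is perturbation theory with a loss of derivatives, in the spirit of [14].

Since $L_0$ gains one derivative, an $L^1$ solution of $(\lambda_0-L_0)f=v$ lies in $E_i$ whenever $v$ does. Hence $F_0\in E_\ell$. By Lemma 2 and induction, $F_j\in E_{\ell+1-j}$ for $j\ge1$. All of these depend analytically on $z$.

Put $f_\delta=\sum_j\delta^jF_j$ and $\tilde\lambda=\sum_j\delta^j\lambda_j$, with $0\le j\le\ell+1$. Apply Lemma 2 to $F_0\in E_\ell$, and to $F_j\in E_{\ell-j}$ for $1\le j\le\ell$. For $F_{\ell+1}$ use only $\mathcal L_\delta\to L_0$. The polynomial terms cancel through order $\ell+1$. So $(\mathcal L_\delta-\tilde\lambda)f_\delta$ equals the two terms (19) for $f=F$, plus $o(|\delta|^{\ell+1})$ in $L^1$.

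Pair this identity with the exact left eigenfunction of $\mathcal L_\delta$. By norm continuity, that eigenfunction can be normalized to converge to $G$ in $L^\infty$. The second term of (19) has $L^1$ norm $O(|\delta|^{\ell+1})$ and concentrates at $1+a_0$, where $G$ vanishes, so it is negligible. The first term concentrates at 0. We obtain

$$\lambda(z,a)=\tilde\lambda+G(0)\,\frac z\mu\,J\,\frac{(-1)^\ell\beta^{\ell+1}}{(\ell+1)!}+o(|\delta|^{\ell+1}), \tag{20}$$

locally uniformly in $z$.

*The amplitude.* It remains to compute the jump $J$ of $F^{(\ell-1)}$ at $a_0$. In this paragraph $a=a_0$. Differentiating the eigenvalue equation gives

$$\lambda F'(\tau)=\begin{cases}F(\tau)-\dfrac z\mu F(\tau+a)+\dfrac{az}\mu F(1+a\tau),&\tau<1,\\[2mm] (z^{-1}-1)F(\tau-1),&\tau>1.\end{cases} \tag{21}$$

The jump $J_1$ of $F'$ at 1 therefore satisfies

$$\lambda J_1=(z^{-1}-1)F(0)-F(1)+zF(1+a).$$

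Evaluating (6) at $0$, $1$ and $1+a$ gives $zF(1+a)-F(1)=-\mu(z^{-1}-1)F(0)$. Hence

$$\lambda J_1=a\,(z^{-1}-1)\,F(0).$$

Write the path from $a_0$ as $a_0=b_{\ell-1}\to\dots\to b_1=1$, and let $J_k$ be the jump of $F^{(k)}$ at $b_k$. Differentiate (21) $k$ more times at $b_{k+1}$. The function $F^{(k)}$ has no jump at $b_{k+1}$, which has order $k+1$. When $b_{k+1}<1$, it has none at $B(b_{k+1})$ either, since otherwise $b_{k+1}$ would have a second path of length less than $\ell$. Thus

$$\lambda J_{k+1}=-\frac z\mu J_k\ \ \text{for a step }A,\qquad \lambda J_{k+1}=(z^{-1}-1)J_k\ \ \text{for a step }C.$$

By Lemma 1,

$$J=a\,\lambda^{-(\ell-1)}\,(z^{-1}-1)^p\Big(-\frac z\mu\Big)^{q-1}F(0).$$

Substituting this in (20) and taking the logarithm proves (15) and (16).

*The consequences.* Let $h_r$ be the minimizer in (10) at $a_0$. Replace $\Lambda$ in (10) by the polynomial part of (15). Since $\Lambda''>0$, the resulting function has a nondegenerate minimum near $h_r$, whose value is analytic in $\delta$. By convexity, the true minimizer also tends to $h_r$. Evaluating each of the two functions at the minimizer of the other shows that

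$$s(r,a)=\text{(analytic in }\delta)-\kappa(h_r)\,\frac{(p-qa)_+^{\ell+1}}{(\ell+1)!}+o(|\delta|^{\ell+1}).$$

For real $h$, $\kappa(h)$ vanishes only at $h=0$. Since $h_r=0$ exactly when $r=\rho(a_0)$, this proves (i). The level sets of $\rho$ are discrete, so (ii) follows.

Near $h=0$, $n^{-1}\log Z_n(e^h)$ converges uniformly to $\Lambda$. The limiting cumulants per oscillator are therefore the derivatives of $\Lambda$ at $h=0$. Cauchy's formula allows us to differentiate (15), and

$$\kappa(h)=a_0(1-a_0)^{-q}h^p+O(h^{p+1}). \tag{22}$$

This proves (iii).

Finally, let $a_0$ be transcendental, and define $S$ as above with an arbitrary $\ell\ge2$. Two Laurent polynomials with integer coefficients that agree at $a_0$ are identical. So $b(a)$ does not depend on the path chosen, and (P) holds. If the point $a_0$ belongs to $S$, then its polynomial is $b(a)=a$, so the two endpoint values in (17) are now fixed as well. If it does not, they meet no singular point. In both cases Lemma 2 holds without the terms (19). The same argument then gives a two-sided expansion of $\Lambda$, and hence of $s$, to order $\ell+1$. This completes the proof of Result 3. ∎

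The case $p=1$ can be checked directly. When $a$ decreases through $1/q$, the term $k=q$ enters (11). To leading order it equals $-a\mu^{-q}(1-qa)^{q+2}/(q+2)!$, as (15) and (22) require.

## VI. Conclusions

A unidirectional ring with linear inhibition chooses its pattern within one round of firings. This reduces the basin volumes to a transfer operator, and gives the selected wave number in closed form at all couplings $0<a<1$.

The thresholds at which finite rings lose their patterns all persist in the infinite ring. The coupling $p/q$ is a transition of order $p+q+1$ for the entropy of every admissible wave number other than the selected one. The selected wave number itself is singular only at the couplings $1/q$. The variance of $m$ per oscillator detects $2/3,2/5,\dots$, the third cumulant detects $3/4,3/5,\dots$, and the full entropy detects every fraction. All of this happens while the leading eigenvalue remains simple.

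We have not classified the behavior at irrational algebraic couplings, where paths that use the map $B$ may produce further transitions. Nonlinear phase responses and bidirectional rings also remain open. In the bidirectional ring the first firing times no longer obey the one-way recursion (3), so a different method will be needed.
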